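\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Coarse Spaces of Contrast-Independent Size for Helmholtz Problems with Separated Resonant Inclusions, at Most Wavenumbers}
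\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiscale spectral generalized finite element method (MS-GFEM) for the Helmholtz equation in a square or cube containing $J$ separated inclusions. The inclusions are smaller than the subdomains and have bounded mean density. Otherwise their coefficients are arbitrary, so each may have any number of resonances below the working frequency. We prove that, on average over the wavenumbers $k\in[K/2,K]$, a subdomain of size $H\ge K^{-1}$ needs
\[
O\Big(\big(KH+\log\tfrac{1+J}{\rho}\big)^{d-1}+(d-2)(KH)^2\log\big(2+\tfrac{J}{(KH)^3}\big)\Big)
\]
basis functions to approximate all local solutions to accuracy $\rho$ away from the inclusions. The bound does not depend on the coefficients in the inclusions. Examples show that it cannot hold for every $k$, and that for $d=3$ the second term can be attained for nearly all $k$.

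As a consequence, a two-level restricted additive Schwarz method with a minimal residual coarse correction converges at any prescribed rate, with a coarse space of the corresponding size, for all $k$ outside a set of small measure. No stability estimate is assumed, and $KH$ may be large. These results concern the continuous problem. For soft inclusions we also prove the upper bounds for finite element discretizations, with $J$ replaced by the number of fine unknowns.
\end{abstract}

\noindent{\bf MSC Classes:} {\tt 65N55, 65N30, 35J05, 41A46}

\section{Introduction}

Two-level Schwarz methods for the Helmholtz equation combine independent subdomain solves with one global coarse solve. The coarse solve is the part that is hard to parallelize, so a central question is how small the coarse space can be. The usual answer is that it has to resolve the waves in the medium. This is discouraging for \emph{resonant media}, in which many small inclusions with a very low wave speed are embedded in an ordinary host. Such media are the standard model of acoustic and photonic metamaterials \cite{BF,Zhikov}. Their shortest wavelength is comparable to the size of an inclusion, or far below it.

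Many coarse spaces have been designed for the Helmholtz equation. They are built from piecewise polynomials \cite{GS,GST}, from edge multiscale functions \cite{FGLL}, or from local eigenproblems \cite{CDFGL,CDKN,HuLi,PN}. Our starting point is the work of Ma, Alber, Scheichl and Zhang \cite{MASZ}, who turn the MS-GFEM of \cite{BL,MAS} into a two-level restricted additive Schwarz (RAS) preconditioner. They show that GMRES converges at a rate given by the MS-GFEM error. Their analysis assumes polynomial stability bounds and subdomains of size $O(k^{-1})$, and its constants may depend on the coefficient bounds. They also test a two-dimensional resonant medium with inclusions of size $\varepsilon$ and contrast $\varepsilon^{-2}$. As $\varepsilon$ decreases, the iteration counts stay bounded and the coarse space grows slightly faster than $\varepsilon^{-1}$. The theory does not cover this experiment, and it leaves open how the coarse space \emph{must} grow.

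There are three obstacles. First, the Helmholtz form has a negative direction for each Dirichlet eigenvalue of an inclusion below $k^2$. Any analysis that makes the form positive on a complement of the coarse space needs at least that many coarse functions. For instance, the method of \cite{CDFGL} retains all negative local modes, and the high-contrast analysis of Peterseim and Verf\"urth \cite{PV} asks for a coarse mesh size $O(\varepsilon/k)$, that is, for order $(k/\varepsilon)^d$ unknowns. Methods based on homogenization \cite{OV} avoid this count, but they rely on periodic structure. Second, the effective wavenumber blows up near a resonance, and in a graded medium every frequency can be resonant somewhere. Third, little is known about the stability constant of such problems; see the discussion in \cite{PV}.

In this paper we show that, at most wavenumbers, the inclusions have almost no effect on the required size of the coarse space. We assume that they are separated, that they are smaller than the subdomains, and that their mean density is bounded. We assume no periodicity and no bound on the contrast. The results are as follows.
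\begin{itemize}
\item[(i)] On average over $k\in[K/2,K]$, the number of local eigenfunctions needed for a given tolerance is bounded independently of the coefficients in the inclusions (Theorem~\ref{thm:main}). Up to logarithms it is $(KH)^{d-1}$, the size of the subdomain boundary measured in wavelengths \emph{of the host}.
\item[(ii)] Outside a set of wavenumbers of prescribed small measure, these eigenfunctions give a two-level RAS method that converges at a prescribed rate (Theorem~\ref{thm:solver}). For the medium tested in \cite{MASZ}, with $K$ and $H$ fixed, the coarse space has dimension $O(\log\varepsilon^{-1})$. Theorem~\ref{thm:fe} is a finite element version for soft inclusions.
\item[(iii)] Exceptional wavenumbers do occur: close to a resonance, order $(H/\varepsilon)^{d-1}$ local functions are needed. In three dimensions there are also graded media that need order $(KH)^2\log(1/(K\varepsilon))$ local functions at nearly all wavenumbers, which matches the upper bound (Theorem~\ref{thm:sharp}).
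\end{itemize}

The proof of (i) writes the restriction of a local solution as a product of transfer operators across thin layers that pass between the inclusions. Each transfer operator is controlled by a Herglotz function of $k$. The average of its logarithmic determinant is therefore bounded by quantities at the imaginary wavenumber $\ii K$. There the problem is positive definite, and the maximum principle removes the inclusion coefficients from the estimate.

Several of the tools are known. Determinants over successive layers go back to Li and Wang \cite{LW}. They were recently used by Jin \cite{Jin} and by Hauck, Ma and Peterseim \cite{HMP} to prove the width estimate $\exp(-cn^{1/(d-1)})$ for $k=0$ and bounded contrast. The determinant inequality in Lemma~\ref{lem:herglotz} is classical in trace class scattering theory \cite{BE,Yafaev}. Sum rules for Herglotz functions limit the bandwidth of passive metamaterials \cite{GSj}, and a determinant sum rule for scattering matrices appears in \cite{Han}. Excluding a small set of frequencies to obtain stability follows Lafontaine, Spence and Wunsch \cite{LSW}. Partitions of unity adapted to inclusions are familiar from diffusion problems \cite{GLS}. The main new steps are the factorization of the flux through a layer in Lemma~\ref{lem:flux}, which makes the sum rule applicable to approximation widths, and the graded medium in Section~\ref{sec:examples}.

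Our preconditioner differs from the one tested in \cite{MASZ}. The partition of unity is constant on each inclusion, the eigenproblem only measures energy away from the inclusions, and the oversampling is proportional to $H$. The local solves use Dirichlet conditions, and the coarse correction minimizes a residual. We prove nothing about the Galerkin coarse correction. The exceptional set of wavenumbers depends on the medium and is not explicit. The local solves still have to resolve the inclusions.

Section~\ref{sec:method} describes the setting and states the approximation theorem, which is proved in Section~\ref{sec:theory}. Section~\ref{sec:ras} treats the two-level method and its discretization. Section~\ref{sec:examples} contains the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{MS-GFEM for resonant Helmholtz problems}\label{sec:method}

\subsection{Problem formulation}

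Let $\Omega=(0,L)^d$ with $d\in\{2,3\}$. We consider
\[
-\operatorname{div}(A\nabla u)-k^2V^2u=f\quad\text{in }\Omega,\qquad A\nabla u\cdot n-\ii k\beta u=g\quad\text{on }\partial\Omega,
\]
with $f\in L^2(\Omega)$ and $g\in L^2(\partial\Omega)$. The weak problem is to find $u\in H^1(\Omega)$ with
\begin{equation}\label{eq:pde}
\cB_k(u,v):=\int_\Omega\big(A\nabla u\cdot\nabla\bar v-k^2V^2u\bar v\big)-\ii k\int_{\partial\Omega}\beta u\bar v=F(v)\qquad\forall v\in H^1(\Omega),
\end{equation}
where $F(v)=\int_\Omega f\bar v+\int_{\partial\Omega}g\bar v$. The coefficients do not depend on $k$, which ranges over
\[
I_K:=[K/2,K].
\]

Fix $\theta>0$. For $j=1,\dots,J$ and $t=0,\dots,4$, let $D_j^t$ be the open axis-parallel cube with centre $x_j$ and side $(1+t\theta)r_j$. We call $D_j:=D_j^0$ the \emph{inclusions} and put
\[
\Omega_t:=\Omega\setminus\bigcup_{j}\overline{D_j^t}.
\]

\begin{assumption}\label{ass:medium}
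The coefficients $A\in L^\infty(\Omega;\mathbb R^{d\times d}_{\rm sym})$ and $V\in L^\infty(\Omega)$ are uniformly positive, and $0\le\beta\in L^\infty(\partial\Omega)$. Moreover:
\begin{itemize}
\item[(i)] the cubes $D_j^4$ are pairwise disjoint and contained in $\Omega$;
\item[(ii)] in the host $\Omega_0$, we have $0<a_{\min}\le A\le a_{\max}$ and $0<V_{\min}\le V\le V_{\max}$;
\item[(iii)] $\int_{D_j}V^2\le V_{\max}^2|D_j|$ for every $j$.
\end{itemize}
\end{assumption}

The constants $C$ and $c$, and those hidden in $\lesssim$, $\gtrsim$ and $\sim$, depend only on $d$, $\theta$, $a_{\min}$, $a_{\max}$, $V_{\min}$ and $V_{\max}$. Boundedness and positivity of $A$ and $V$ \emph{inside} the inclusions are used only qualitatively.

\begin{remark}
The cube $D_j$ is merely a container. It may hold a soft particle of any shape, a stiff core with a soft coating, or a cluster of such objects. The sizes $r_j$ need not be comparable. The high-contrast example of \cite[Section 4.3]{MASZ} has $r_j=\varepsilon/2$, $\theta=1/4$, $V=1$, and $A=\varepsilon^2I$ in $D_j$.
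\end{remark}

For an open set $G\subset\Omega$ we define the \emph{exterior energy} by
\[
(u,v)_G:=\int_{G\cap\Omega_2}\big(A\nabla u\cdot\nabla\bar v+K^2V^2u\bar v\big),\qquad |u|_G:=(u,u)_G^{1/2}.
\]
The full energy is given by the Helmholtz form at the wavenumber $\ii K$:
\begin{equation}\label{eq:energy}
\langle u,v\rangle:=\int_\Omega A\nabla u\cdot\nabla\bar v+K^2\int_\Omega V^2u\bar v+K\int_{\partial\Omega}\beta u\bar v,\qquad\|u\|:=\langle u,u\rangle^{1/2}.
\end{equation}

For $t\in\{0,2\}$ there is a linear extension operator $\cF_t:H^1(\Omega_t)\to H^1(\Omega)$ with
\begin{equation}\label{eq:ext}
\|\cF_tu\|_{L^2(\Omega)}\lesssim\|u\|_{L^2(\Omega_t)},\qquad\|\nabla\cF_tu\|_{L^2(\Omega)}\lesssim\|\nabla u\|_{L^2(\Omega_t)}.
\end{equation}
To construct it on $D_j^t$, subtract the mean of $u$ over the shell $D_j^{t+1}\setminus\overline{D_j^t}$, apply a rescaled extension operator that is bounded in both $L^2$ and $H^1$, and add the mean back. The second bound follows from Poincar\'e's inequality on the shell. For $u\in H^1(\Omega)$ we write $\cF_tu$ for $\cF_t(u|_{\Omega_t})$.

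\subsection{MS-GFEM}

\begin{assumption}\label{ass:grid}
The coarse mesh size $H$ satisfies $L/H\in\mathbb N$, $KH\ge1$, and $(1+4\theta)r_j\le H$ for all $j$.
\end{assumption}

Assumptions~\ref{ass:medium} and~\ref{ass:grid} are in force throughout. We first collapse each inclusion to a point. Choose Lipschitz functions $0\le\vartheta_j\le1$ with $\vartheta_j=0$ on $D_j^2$, $\vartheta_j=1$ outside $D_j^4$, and $|\nabla\vartheta_j|\lesssim r_j^{-1}$. Set
\[
\Phi(x):=x_j+\vartheta_j(x)(x-x_j)\quad\text{in }D_j^4,\qquad\Phi(x):=x\quad\text{elsewhere}.
\]
The map $\Phi:\overline\Omega\to\overline\Omega$ has Lipschitz constant $\lesssim1$, is constant on each $D_j^2$, and satisfies $|\Phi(x)-x|_\infty\le H/2$.

Let $y_1,\dots,y_N$ be the points of $H\mathbb Z^d\cap\overline\Omega$, with multilinear hat functions $\hat\chi_i$. The functions $\chi_i:=\hat\chi_i\circ\Phi$ form a partition of unity, with $|\nabla\chi_i|\lesssim H^{-1}$ and $\nabla\chi_i=0$ outside $\Omega_2$. With $R_i(s):=\{x\in\Omega:|x-y_i|_\infty<sH\}$, the subdomains and oversampling domains are
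\[
\omega_i:=R_i(2),\qquad\omega_i^*:=R_i(5)\cup\bigcup\big\{D_j^3:\ D_j^3\cap R_i(5)\ne\emptyset\big\}\subset R_i(6).
\]
Thus $\chi_i$ vanishes outside $\omega_i$. The $\omega_i^*$ are Lipschitz domains with bounded overlap, and each $D_j^3$ is either contained in $\omega_i^*$ or disjoint from it. Let $J_i$ be the number of inclusions in $\omega_i^*$. The local spaces are
\begin{align*}
U_0(\omega_i^*)&:=\{v\in H^1(\Omega):\ v=0\text{ outside }\omega_i^*\},\\
U_{\cB}(\omega_i^*)&:=\{u\in H^1(\omega_i^*):\ \cB_k(u,v)=0\ \ \forall v\in U_0(\omega_i^*)\}.
\end{align*}

We discard, once and for all, those $k\in I_K$ for which $\cB_k$ is singular on $H^1(\Omega)$, on some $U_0(\omega_i^*)$, or on some $H_0^1(D_j^2)$. By the analytic Fredholm theorem there are finitely many. For the remaining $k$, a local solution depends continuously on its values in $\Omega_2$. Hence $U_{\cB}(\omega_i^*)$ is a Hilbert space under $(\cdot,\cdot)_{\omega_i^*}$. Restriction to $\omega_i$ is compact, by Caccioppoli's inequality and Rellich's theorem. Following \cite{BL,MAS}, we consider the eigenproblem
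\begin{equation}\label{eq:evp}
\varphi\in U_{\cB}(\omega_i^*),\qquad(\varphi,v)_{\omega_i}=\lambda\,(\varphi,v)_{\omega_i^*}\qquad\forall v\in U_{\cB}(\omega_i^*).
\end{equation}
Given a tolerance $\rho\in(0,1)$, let $S_i$ be the span of the eigenfunctions with $\lambda>\rho^2$, and put $n_i(\rho,k):=\dim S_i$. Then
\begin{equation}\label{eq:approx}
\min_{s\in S_i}|u-s|_{\omega_i}\le\rho\,|u|_{\omega_i^*}\qquad\forall u\in U_{\cB}(\omega_i^*),
\end{equation}
and no space of smaller dimension has this property. The coarse space is
\[
S(\Omega):=\Big\{\sum_{i=1}^N\chi_is_i:\ s_i\in S_i\Big\}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:medium} and~\ref{ass:grid} hold. For every $i$ and every $\rho\in(0,1)$,
\begin{equation}\label{eq:main}
\frac1{|I_K|}\int_{I_K}n_i(\rho,k)\,dk\lesssim\Big(KH+\log\frac{1+J_i}{\rho}\Big)^{d-1}+(d-2)(KH)^2\log\Big(2+\frac{J_i}{(KH)^3}\Big).
\end{equation}
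If $(\varphi,v)_{\omega_i}$ in \eqref{eq:evp} is replaced by $K^2\int_{\omega_i\cap\Omega_2}V^2\varphi\bar v$, then \eqref{eq:main} holds with $\log(1/\rho)$ in place of $\log((1+J_i)/\rho)$.
\end{theorem}

\begin{remark}
For $d=2$, the second statement gives the bound $C(KH+\log\rho^{-1})$. It does not depend on the number, the sizes or the contents of the inclusions. The proof produces a measurable majorant of $n_i(\rho,\cdot)$ that satisfies \eqref{eq:main}, and only this majorant is used later.
\end{remark}

\section{Convergence theory of MS-GFEM}\label{sec:theory}

We write $s_1(T)\ge s_2(T)\ge\cdots$ for the singular values (approximation numbers) of a bounded operator between Hilbert spaces, and $\|T\|_{\HS}$ for the Hilbert--Schmidt norm. Put
\[
\cL(T):=\sum_{n\ge1}\log^+s_n(T),\qquad\log^+:=\max\{\log,0\}.
\]
The inequality $s_{2n-1}(S+T)\le s_n(S)+s_n(T)$ and Horn's inequality for products \cite[Chapter II]{GK} give
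\begin{align}
\cL(S+T)&\le2\cL(2S)+2\cL(2T),\label{eq:sum}\\
s_n(T_1\cdots T_m)^n&\le\prod_{l=1}^m\prod_{q=1}^ns_q(T_l)\le\exp\Big(\sum_{l=1}^m\cL(T_l)\Big).\label{eq:horn}
\end{align}

Fix a subdomain and drop its index from $\omega_i$, $\omega_i^*$ and $y_i$. Let
\[
\cE:=U_0(\omega^*),\qquad R:=R_i(6),\qquad\kappa_i:=(KH)^d+J_i,
\]
and equip $\cE$ with the inner product \eqref{eq:energy}. Let $\sM$ and $\sN$ be the operators on $\cE$ that represent the second and third terms in \eqref{eq:energy}. They are compact and nonnegative, and $\sM+\sN\le I$. With $\zeta=k/K$, the form $\cB_k$ is represented by
\begin{equation}\label{eq:pencil}
\sB(\zeta)=(I-\sM-\sN)-\zeta^2\sM-\ii\zeta\sN.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the complement of the spaces $H_0^1(D_j^2)$ with $D_j^2\subset\omega^*$. Then
\begin{equation}\label{eq:Pi}
\Pi u=u\ \text{ in }\Omega_2,\qquad|u|_\Omega\le\|\Pi u\|,\qquad\sN=\Pi\sN\Pi.
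\end{equation}

\subsection{Estimates at an imaginary wavenumber}

The operator $\sM$ may have arbitrarily many eigenvalues close to one. Its product with $\Pi$, however, is compact uniformly in the medium.

\begin{lemma}\label{lem:static}
Let $\mu_n:=s_n(\Pi\sM)$. Then
\begin{equation}\label{eq:static}
\mu_n\le s_n(\sM^{1/2}\Pi)\lesssim\min\{1,KHn^{-1/d}\},\qquad\sum_n\mu_n^2\lesssim\kappa_i.
\end{equation}
\end{lemma}

\begin{proof}
Write $\sM=\sM_0+\sM_1$, where the two terms come from the integrals over the host and over the inclusions. We have $\|\sM_0^{1/2}u\|\lesssim K\|\cF_0u\|_{L^2(R)}$. For $n\ge2$, divide $R$ into fewer than $n$ boxes of diameter $\lesssim Hn^{-1/d}$. If $\cF_0u$ has mean zero on each box, then Poincar\'e's inequality and \eqref{eq:ext} give $\|\sM_0^{1/2}u\|\lesssim KHn^{-1/d}\|u\|$. Since $d\le3$, it follows that
\begin{equation}\label{eq:weyl}
s_n(\sM_0^{1/2})\lesssim\min\{1,KHn^{-1/d}\},\qquad\|\sM_0\|_{\HS}^2\lesssim(KH)^d.
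\end{equation}

Now let $w=\Pi w$ and $D_j\subset\omega^*$. Then $-\operatorname{div}(A\nabla w)+K^2V^2w=0$ in $D_j^2$. The positive and negative parts of $\operatorname{Re}w$ and $\operatorname{Im}w$ are therefore subsolutions for $-\operatorname{div}(A\nabla\cdot)$. Apply the local boundedness estimate \cite[Theorem 8.17]{GT} in balls of radius $\sim r_j$ that are centred on $\partial D_j^1$ and lie in the shell $D_j^2\setminus D_j$. This step involves only the host coefficients. The weak maximum principle \cite[Theorem 8.1]{GT} carries the bound into $D_j^1$ with constant one. Hence
\begin{equation}\label{eq:sup}
\sup_{D_j}|w|^2\lesssim|D_j|^{-1}\|w\|^2_{L^2(D_j^2\setminus D_j)}.
\end{equation}
By Assumption~\ref{ass:medium}(iii), this gives
\begin{equation}\label{eq:mass}
\|\sM_1^{1/2}w\|\lesssim\|\sM_0^{1/2}w\|\qquad\text{whenever }w=\Pi w.
\end{equation}
The first estimate in \eqref{eq:static} follows from \eqref{eq:weyl} and \eqref{eq:mass}.

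By \eqref{eq:sup}, evaluation at $x\in D_j$ is a functional on the range of $\Pi$ with squared norm $\lesssim(K^2|D_j|)^{-1}$. For an orthonormal basis $(w_\alpha)$ of this range, we obtain
\[
\|\sM_1^{1/2}\Pi\|_{\HS}^2=\sum_{D_j\subset\omega^*}K^2\int_{D_j}V^2\sum_\alpha|w_\alpha|^2\lesssim J_i.
\]
The second estimate follows, because $\|\sM\Pi\|_{\HS}\le\|\sM_0\|_{\HS}+\|\sM_1^{1/2}\Pi\|_{\HS}$.
\end{proof}

\subsection{A sum rule}

The next lemma adapts a classical argument \cite{BE,Yafaev} to the pencil \eqref{eq:pencil}.

\begin{lemma}\label{lem:herglotz}
Let $Z$ be a Hilbert--Schmidt operator from $\cE$ into a Hilbert space. Then
\[
\int_{1/2}^1\cL\big(\zeta Z\sB(\zeta)^{-1}Z^*\big)\,d\zeta\le2\pi\|Z\|_{\HS}^2.
\]
\end{lemma}

\begin{proof}
For $\operatorname{Im}\zeta>0$, the operator
\[
\operatorname{Im}\big(\zeta^{-1}\sB(\zeta)\big)=-\operatorname{Im}\zeta\,\big(|\zeta|^{-2}(I-\sM-\sN)+\sM\big)-\sN
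\]
is uniformly negative. Hence $T(\zeta):=\zeta Z\sB(\zeta)^{-1}Z^*$ is an analytic trace class function in the upper half-plane, with $\operatorname{Im}T\ge0$. It extends continuously to the real axis outside a discrete set. Since
\[
(I-\ii T)^*(I-\ii T)=I+T^*T+2\operatorname{Im}T\ge I+T^*T,
\]
the function $\Psi:=\log|\det(I-\ii T)|$ is harmonic and satisfies $\Psi\ge\frac12\log\det(I+T^*T)\ge\cL(T)\ge0$. A nonnegative harmonic function dominates the Poisson integral of its boundary values. As $\sB(\ii)=I$, this gives
\[
\int_{\mathbb R}\frac{\Psi(\zeta)\,d\zeta}{\pi(1+\zeta^2)}\le\Psi(\ii)=\log\det(I+ZZ^*)\le\|Z\|_{\HS}^2.\qedhere
\]
\end{proof}

The operators that we need are not Hilbert--Schmidt, so we first extract a factor $\sM$ on each side of $\sB^{-1}$. For $\zeta\in[\frac12,1]$, let $\sG(\zeta):=(I-\sN-\ii\zeta\sN)^{-1}$. The spectral theorem gives $\|\sG(\zeta)\|\le\sqrt5$ and $\|\sN\sG(1)\|\le1$. Thus
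\begin{equation}\label{eq:series}
\sG(\zeta)=\sum_{q\ge0}\big(\ii(\zeta-1)\big)^q\sG_q,\qquad\sG_q:=(\sN\sG(1))^q\sG(1),\qquad\|\sG_q\|\le\sqrt5.
\end{equation}
For a bounded operator $X$ from $\cE$ into a Hilbert space, define
\[
\Theta(X):=\sum_{q\ge0}\big(\tfrac34\big)^{2q}\big(\|X\sG_q\sM\|_{\HS}^2+\|X\sG_q^*\sM\|_{\HS}^2\big).
\]
By \eqref{eq:Pi}, $\Pi$ commutes with $\sG_q$ and $\sG_q^*$. Therefore
\begin{equation}\label{eq:theta}
\Theta(X)\lesssim\|X\|^2\sum_{n\le\rank X}\mu_n^2\qquad\text{if }X=X\Pi,
\end{equation}
where the rank may be infinite.

\begin{lemma}\label{lem:sumrule}
Let $X$ and $Y$ be bounded operators from $\cE$ into Hilbert spaces, independent of $\zeta$. Then
\[
\int_{1/2}^1\cL\big(X\sB(\zeta)^{-1}Y^*\big)\,d\zeta\le\cL\big(26\|X\|\,Y\big)+C\big(\Theta(X)+\Theta(Y)\big).
\]
\end{lemma}

\begin{proof}
With $z=1+\zeta^2\le2$ we have $\sB=\sG^{-1}-z\sM$. Two applications of the resolvent identity give
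\[
X\sB^{-1}Y^*=X(\sG+z\sG\sM\sG)Y^*+z^2(X\sG\sM)\sB^{-1}(Y\sG^*\sM)^*=:S+T.
\]
Here $s_n(2S)\le26\|X\|s_n(Y)$. Let $Z$ be the column operator with entries $(\frac34)^qX\sG_q\sM$ and $(\frac34)^qY\sG_q^*\sM$, $q\ge0$. It is independent of $\zeta$, and $\|Z\|_{\HS}^2\le\Theta(X)+\Theta(Y)$. By \eqref{eq:series}, each of $X\sG\sM$ and $Y\sG^*\sM$ equals $Z$ multiplied on the left by a row operator of squared norm at most $\sum_q(\frac23)^{2q}=\frac95$. Hence
\[
s_n(2T)\le\tfrac{72}5\,s_n(Z\sB^{-1}Z^*)\le s_n\big(\zeta(6Z)\sB^{-1}(6Z)^*\big).
\]
Now use \eqref{eq:sum} and Lemma~\ref{lem:herglotz}.
\end{proof}

The following consequence takes the place of a stability assumption.

\begin{corollary}\label{cor:stability}
For every $\sigma>0$,
\[
\big|\{k\in I_K:\ \|\Pi\sB(k/K)^{-1}\Pi\|>\sigma\}\big|\lesssim|I_K|\,\kappa_i/\sigma.
\]
The same holds for the corresponding operators on $H^1(\Omega)$, with $\kappa_i$ replaced by
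\[
\kappa:=(KL)^d+J.
\]
\end{corollary}

\begin{proof}
We may assume $\sigma\ge26e$. Take $X=Y=(e/\sigma)^{1/2}\Pi$ in Lemma~\ref{lem:sumrule}. The integrand exceeds one on the set in question. The first term on the right vanishes, and the second is $\lesssim\kappa_i/\sigma$ by \eqref{eq:theta} and \eqref{eq:static}. All arguments so far apply to $\cE=H^1(\Omega)$ as well, with $R$, $H$, $J_i$ replaced by $\Omega$, $L$, $J$.
\end{proof}

\subsection{The flux through thin layers}

For a real Lipschitz function $\eta$, the product rule gives
\begin{equation}\label{eq:commutator}
\cB_k(\eta u,v)-\cB_k(u,\eta v)=\int_\Omega A\nabla\eta\cdot\big(u\nabla\bar v-\bar v\nabla u\big)=:c_\eta(u,v).
\end{equation}
Let $m\ge KH$ be a power of two, let $\delta:=H/(2m)$, and put $\phi(x):=|\Phi(x)-y|_\infty$. For $l=1,\dots,m$, let $\eta_l$ be the continuous function that equals one where $\phi\le3H+(2l-2)\delta$, vanishes where $\phi\ge3H+(2l-1)\delta$, and is affine in $\phi$ in between. Its gradient is $O(\delta^{-1})$ and vanishes almost everywhere outside the layer
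\[
\Gamma_l:=\{x\in\Omega_2:\ 3H+(2l-2)\delta<\phi(x)<3H+(2l-1)\delta\}.
\]
Define $\eta_{m+1}$ in the same way, with the transition between $\phi=4H$ and $\phi=17H/4$. Then $\eta_1=1$ on $\omega$, $\eta_{l+1}=1$ on $\Gamma_l$, and all these functions vanish outside $R_i(19/4)$.

\begin{lemma}\label{lem:flux}
For $l=1,\dots,m$ there are a Hilbert space $\mathcal H_l$ and bounded operators $X_l:\cE\to\mathcal H_l$ and $\sQ_l:\mathcal H_l\to\mathcal H_l$, independent of $k$, such that
\begin{equation}\label{eq:factor}
c_{\eta_l}(u,v)=(\sQ_lX_lu,X_lv)_{\mathcal H_l}\qquad\forall u,v\in\cE.
\end{equation}
They satisfy $\|X_l\|\lesssim1$ and $\|\sQ_lX_lu\|\lesssim m|u|_\Omega$. Moreover, for each fixed $\gamma\ge1$,
\begin{align}
\sum_{l=1}^m\big(\cL(\sQ_l)+\cL(\gamma X_l)\big)&\le C_\gamma\,m^d,\label{eq:Lsum}\\
\sum_{l=1}^m\Theta(X_l)&\lesssim m^d+(d-2)\,m\,(KH)^2\log\Big(2+\frac{J_i}{(KH)^3}\Big).\label{eq:Tsum}
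\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Haar expansion.} Put $Y_lu:=\delta A\nabla\eta_l\cdot\nabla u\in L^2(R)$. This function is supported in $\Gamma_l$, and $\sum_l\|Y_lu\|_{L^2}^2\lesssim|u|_\Omega^2$. Since $\cF_2u=u$ on $\Gamma_l$,
\begin{equation}\label{eq:fluxform}
c_{\eta_l}(u,v)=\delta^{-1}\big[(\cF_2u,Y_lv)_{L^2}-(Y_lu,\cF_2v)_{L^2}\big].
\end{equation}
The box $R$ is tiled by nested grids of cubes of side $2^q\delta$, for all integers $q\le\log_2(2m)$. For $q\ge0$, let $\nu_{l,q}$ be the number of such cubes that meet $\Gamma_l$. Since $\phi$ is Lipschitz, each cube meets $O(2^q)$ layers. Hence
\begin{equation}\label{eq:count}
\sum_l\nu_{l,q}\lesssim2^q(2^{-q}m)^d,\qquad\sum_l\sum_{q\ge0}\nu_{l,q}\lesssim m^d.
\end{equation}
Let $\mathbf 1_l$ be the indicator function of the union of the cubes of side $\delta$ that meet $\Gamma_l$. Then $\sum_l\mathbf 1_l\lesssim1$.

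Let $\Delta_0,\Delta_1,\dots$ be the Haar projections on $L^2(R)$, so that $\Delta_0+\dots+\Delta_p$ projects onto the piecewise constants on the grid of side $2^{-p}\delta$. They are mutually orthogonal, sum to the identity, and commute with $\mathbf 1_l$. For $p\ge1$ they satisfy $\|\Delta_pw\|_{L^2}\lesssim2^{-p}\delta\|\nabla w\|_{L^2}$. We insert $\sum_p\Delta_p$ into both products in \eqref{eq:fluxform}.

\emph{Step 2: the levels $p\ge1$.} Define
\[
X_{l,p}u:=2^{-p/2}\big(2^p\delta^{-1}\mathbf 1_l\Delta_p\cF_2u,\ \Delta_pY_lu\big)\in L^2(R)^2,\qquad\sQ_{l,p}(a,b):=(-b,a).
\]
The contribution of level $p$ to \eqref{eq:fluxform} is $(\sQ_{l,p}X_{l,p}u,X_{l,p}v)$. The operator $\sQ_{l,p}$ is unitary, and
\begin{equation}\label{eq:level}
\sum_l\|X_{l,p}u\|^2\lesssim2^{-p}|u|_\Omega^2,\qquad\rank X_{l,p}\le2^{pd+1}\nu_{l,0}.
\end{equation}

\emph{Step 3: the level $p=0$.} Let $P_lu:=\delta^{-1}\mathbf 1_l\Delta_0\cF_2u$. The contribution of level zero is $\langle\sC_lu,v\rangle$, where $\sC_l:=Y_l^*P_l-P_l^*Y_l$. This operator is skew-adjoint and has rank at most $2\nu_{l,0}$. Let $X_{l,0}$ be the orthogonal projection onto its range, and put $\sQ_{l,0}:=\sC_l$.

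Since $\|P_lu\|_{L^2}\lesssim(K\delta)^{-1}|u|_\Omega\lesssim m|u|_\Omega$, we have $\|\sC_lu\|\lesssim m|u|_\Omega$. If $\cF_2u$ has mean zero on each cube of side $2^q\delta$ that meets $\Gamma_l$, then Poincar\'e's inequality gives $\|P_lu\|_{L^2}\lesssim2^q\|u\|$. So at most $2\nu_{l,q}$ singular values of $\sC_l$ exceed $C2^q$, and none exceeds $Cm$. Consequently
\begin{equation}\label{eq:LC}
\cL(\sC_l)=\int_1^\infty\#\{n:s_n(\sC_l)>s\}\,\frac{ds}s\lesssim\sum_{q\ge0}\nu_{l,q}.
\end{equation}

\emph{Step 4: summation.} Let $X_l$ be the column $(X_{l,p})_{p\ge0}$ and $\sQ_l:=\bigoplus_{p\ge0}\sQ_{l,p}$. Then \eqref{eq:factor} and the two norm bounds hold, and $\cL(\sQ_l)=\cL(\sC_l)$. By \eqref{eq:level}, the levels $p\ge p_0$ together have norm at most $1/\gamma$, for some $p_0\le C_\gamma$. The other levels have rank at most $C_\gamma\nu_{l,0}$. Hence $\cL(\gamma X_l)\le C_\gamma\nu_{l,0}$, and \eqref{eq:Lsum} follows from \eqref{eq:count} and \eqref{eq:LC}.

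Each $X_{l,p}$ annihilates the functions that vanish in $\Omega_2$, so $X_{l,p}=X_{l,p}\Pi$. We apply \eqref{eq:theta} to each $X_{l,0}$ separately. For $p\ge1$ we apply it to the whole column $(X_{l,p})_{l=1}^m$, which has squared norm $\lesssim2^{-p}$ and rank $\lesssim(2^pm)^d$. This gives
\begin{equation}\label{eq:critical}
\sum_l\Theta(X_l)\lesssim m^d+\sum_{p\ge1}2^{-p}\sum_{n\le C(2^pm)^d}\mu_n^2.
\end{equation}
If $d=2$, then $\mu_n^2\lesssim\min\{1,m^2/n\}$ by \eqref{eq:static}. The inner sum is $\lesssim m^2p$, and the series is $\lesssim m^2$. If $d=3$, then \eqref{eq:static} bounds the inner sum by $C\min\{(KH)^22^pm,\kappa_i\}$. The series is then at most a constant times
\[
\sum_{p\ge1}\min\{(KH)^2m,\,2^{-p}\kappa_i\}\lesssim(KH)^2m\log\Big(2+\frac{\kappa_i}{(KH)^2m}\Big).
\]
Since $m\ge KH$, this proves \eqref{eq:Tsum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
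Let $\mathcal R$ be the restriction operator from $(U_{\cB}(\omega^*),|\cdot|_{\omega^*})$ to $(H^1(\omega\cap\Omega_2),|\cdot|_\omega)$. Then $n_i(\rho,k)$ is the number of singular values of $\mathcal R$ that exceed $\rho$.

Let $u\in U_{\cB}(\omega^*)$ and $v\in\cE$. Since $\cB_k(u,\eta_lv)=0$, \eqref{eq:commutator} gives
\[
\cB_k(\eta_lu,v)=c_{\eta_l}(u,v)=c_{\eta_l}(\eta_{l+1}u,v).
\]
By \eqref{eq:factor}, this means that $\eta_lu=\sB^{-1}X_l^*\sQ_lX_l(\eta_{l+1}u)$. Define
\[
X_0w:=\kappa_i^{-1/2}w|_{\omega\cap\Omega_2},\qquad T_l:=e^3X_{l-1}\sB^{-1}X_l^*,\qquad Wu:=\sQ_mX_m(\eta_{m+1}u),
\]
where $X_0$ maps $\cE$ into $(H^1(\omega\cap\Omega_2),|\cdot|_\omega)$. Iterating over the layers, we find
\[
\mathcal R=\kappa_i^{1/2}e^{-3m}\,T_1\sQ_1T_2\sQ_2\cdots\sQ_{m-1}T_m\,W.
\]
Since $|\nabla\eta_{m+1}|\lesssim H^{-1}\le K$, we have $\|W\|\le C_*m\le C_*e^m$ with $C_*\sim1$. By \eqref{eq:horn},
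\begin{equation}\label{eq:sn}
s_n(\mathcal R)\le C_*\kappa_i^{1/2}e^{-2m}e^{\Xi(k)/n},\qquad\Xi(k):=\sum_{l=1}^m\big(\cL(T_l)+\cL(\sQ_l)\big).
\end{equation}
Let $m$ be the smallest power of two with $m\ge KH$ and $C_*\kappa_i^{1/2}e^{-m}\le\rho$. Then
\[
m\lesssim KH+\log\big((1+J_i)/\rho\big).
\]
By \eqref{eq:sn}, $s_n(\mathcal R)>\rho$ implies $n<\Xi(k)/m$. Hence $n_i(\rho,k)\le\Xi(k)/m$.

We have $X_0=X_0\Pi$ and $\|X_0\|^2\le\kappa_i^{-1}$, so $\Theta(X_0)\lesssim1$ by \eqref{eq:theta} and \eqref{eq:static}. Apply Lemma~\ref{lem:sumrule} with $X=e^3X_{l-1}$ and $Y=X_l$, and sum over $l$. By Lemma~\ref{lem:flux}, the mean of $\Xi$ over $I_K$ is at most a constant times the right-hand side of \eqref{eq:Tsum}. Division by $m$ proves \eqref{eq:main}.

For the second statement, take $X_0w:=KVw|_{\omega\cap\Omega_2}\in L^2(\omega\cap\Omega_2)$. Then $\|X_0w\|_{L^2}\le\|\sM^{1/2}\Pi w\|$. H\"older's inequality for Schatten norms and \eqref{eq:static} give
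\[
\Theta(X_0)\lesssim\sum_ns_n(\sM^{1/2}\Pi)^4\lesssim(KH)^d\le m^d.
\]
The same argument now applies without the factor $\kappa_i^{1/2}$.
\end{proof}

\section{A two-level RAS method}\label{sec:ras}

\subsection{The preconditioner}

We regard $\cB_k$ as the operator $u\mapsto\cB_k(u,\cdot)$. For a bounded antilinear functional $r$ on $H^1(\Omega)$, let $\|r\|_\star$ be its norm dual to \eqref{eq:energy}. Let $\|r\|_{\star,i}$ be the norm of its restriction to $U_0(\omega_i^*)$, and put
\[
\|r\|_{\rm res}^2:=\sum_{i=1}^N\|r\|_{\star,i}^2.
\]
This is a Hilbert norm, and it is evaluated by positive definite local solves. We have
\begin{equation}\label{eq:equiv}
\|r\|_{\rm res}\sim\|r\|_\star.
\end{equation}
Indeed, bounded overlap gives $\|\sum_iv_i\|^2\lesssim\sum_i\|v_i\|^2$ for $v_i\in U_0(\omega_i^*)$, and hence $\|r\|_{\rm res}\lesssim\|r\|_\star$. The converse follows from $\sum_i\|\chi_iv\|^2\lesssim\|v\|^2$, which holds because $\nabla\chi_i$ is $O(K)$ and vanishes on the inclusions.

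\begin{definition}\label{def:prec}
Given $r$, let $\psi_i\in U_0(\omega_i^*)$ solve $\cB_k(\psi_i,v)=r(v)$ for all $v\in U_0(\omega_i^*)$, and put $u^p:=\sum_i\chi_i\psi_i$. Let $u^s\in S(\Omega)$ minimize $\|r-\cB_k(u^p+u^s)\|_{\rm res}$. The preconditioner is $\mathbf M^{-1}r:=u^p+u^s$. The associated iteration for \eqref{eq:pde} is
\begin{equation}\label{eq:iteration}
u^{q+1}:=u^q+\mathbf M^{-1}r^q,\qquad r^q:=F-\cB_ku^q.
\end{equation}
\end{definition}

The map $\mathbf M^{-1}$ is linear. The normal equations for $u^s$ couple only subdomains at distance $O(H)$ from each other.

\subsection{Convergence of the iteration and of GMRES}

We call a functional \emph{exterior} if it vanishes on every $H_0^1(D_j^2)$. For example, $F$ is exterior if $f=0$ in all the cubes $D_j^2$.

\begin{theorem}\label{thm:solver}
Let Assumptions~\ref{ass:medium} and~\ref{ass:grid} hold, and let $\Lambda,\tau\in(0,1)$. Choose the tolerance
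\[
\rho=\frac{c\,\tau\Lambda}{(KL)^d+J}
\]
with a sufficiently small constant $c$. Then there is a set $\mathcal K\subset I_K$ with $|\mathcal K|\le\tau|I_K|$ such that the following holds for all $k\in I_K\setminus\mathcal K$.
\begin{itemize}
\item[(i)] The coarse space satisfies
\[
\dim S(\Omega)\lesssim\frac1\tau\Big(\frac LH\Big)^d\Big[\Big(KH+\log\frac1\rho\Big)^{d-1}+(d-2)(KH)^2\log\Big(2+\frac J{(KL)^3}\Big)\Big].
\]
\item[(ii)] For every $F$ and $u^0$, the residuals of \eqref{eq:iteration} satisfy $\|r^{q+1}\|_{\rm res}\le\Lambda\|r^q\|_{\rm res}$ for all $q\ge1$. If $r^0$ is exterior, this also holds for $q=0$.
\item[(iii)] Right-preconditioned GMRES in the norm $\|\cdot\|_{\rm res}$, started from $u^0$, has a residual of norm at most $\|r^q\|_{\rm res}$ after $q$ steps.
\end{itemize}
\end{theorem}

\begin{proof}
We have $N\sim(L/H)^d$ and $\sum_iJ_i\lesssim J$, so $\sum_i\kappa_i\lesssim\kappa$. Take $\sigma=C\kappa/\tau$ with $C$ large. By Corollary~\ref{cor:stability}, outside a set of measure $\tau|I_K|/2$, the bound
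\begin{equation}\label{eq:good}
\|\Pi\sB^{-1}\Pi\|\le\sigma
\end{equation}
holds on $H^1(\Omega)$ and on all the spaces $U_0(\omega_i^*)$ simultaneously. Next, sum \eqref{eq:main} over $i$. Use $1+J_i\le1/\rho$ in the first term and concavity of the logarithm in the second. Markov's inequality then gives (i) outside another set of measure $\tau|I_K|/2$. Let $\mathcal K$ be the union of these two sets and the finitely many discarded wavenumbers.

Given $r$, put $w:=\cB_k^{-1}r$ and $w_i:=(w-\psi_i)|_{\omega_i^*}$. Then $w_i\in U_{\cB}(\omega_i^*)$ and $w-u^p=\sum_i\chi_iw_i$. For any $z_i\in U_{\cB}(\omega_i^*)$ and $v\in H^1(\Omega)$, \eqref{eq:commutator} gives
\begin{equation}\label{eq:localres}
\cB_k(\chi_iz_i,v)=c_{\chi_i}(z_i,v),\qquad|c_{\chi_i}(z_i,v)|\lesssim|z_i|_{\omega_i}|v|_{\omega_i}.
\end{equation}
The new residual $r':=r-\cB_k\mathbf M^{-1}r$ is a sum of functionals of this form, so it is exterior. Choose $s_i\in S_i$ as in \eqref{eq:approx} for $w_i$, and compare $u^s$ with $\sum_i\chi_is_i$. By \eqref{eq:equiv}, \eqref{eq:localres} and bounded overlap,
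\[
\|r'\|_{\rm res}^2\lesssim\sum_i|w_i-s_i|_{\omega_i}^2\lesssim\rho^2\Big(|w|_\Omega^2+\sum_i|\psi_i|_\Omega^2\Big).
\]
Now suppose that $r$ is exterior. Its Riesz representatives in $H^1(\Omega)$ and in $U_0(\omega_i^*)$ then lie in the ranges of the respective projections $\Pi$. By \eqref{eq:Pi} and \eqref{eq:good}, $|w|_\Omega\le\sigma\|r\|_\star$ and $|\psi_i|_\Omega\le\sigma\|r\|_{\star,i}$. Hence $\|r'\|_{\rm res}\le C\rho\sigma\|r\|_{\rm res}$, and $C\rho\sigma\le\Lambda$ if $c$ is small. This proves (ii).

Finally, $r^q=(I-\cB_k\mathbf M^{-1})^qr^0$ is one of the residuals over which GMRES minimizes. As in \cite{MASZ}, this gives (iii).
\end{proof}

\begin{remark}
If $KH\ge\log(1/\rho)$, then (i) reads
\[
\dim S(\Omega)\lesssim\frac{K^{d-1}L^d}{\tau H}\,\log^{d-2}\Big(2+\frac J{(KL)^d}\Big).
\]
The proof also gives $|u-u^q|_\Omega\lesssim\tau^{-1}\kappa\|r^q\|_{\rm res}$ for $q\ge1$. The error inside the inclusions decays at the same rate $\Lambda$, but with a prefactor that depends on the medium.
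\end{remark}

\subsection{Finite element discretizations}

Let $U_h(\Omega)$ be a Lagrange finite element space of fixed degree on a shape-regular, quasi-uniform simplicial mesh of size $h$. Let $I_h$ be the nodal interpolant. To discretize the method, replace each Sobolev space by its finite element subspace, and each product $\chi_iv$ by $I_h(\chi_iv)$. Since the maximum principle is no longer available, we restrict ourselves to soft inclusions. This still allows arbitrarily small $A$, and hence arbitrarily high contrast.

\begin{theorem}\label{thm:fe}
Let Assumptions~\ref{ass:medium} and~\ref{ass:grid} hold. Suppose that $Kh\le1$, that the mesh resolves the coarse grid and the cubes $D_j^0,\dots,D_j^3$, and that
\begin{equation}\label{eq:soft}
A\le a_{\max}(Kr_j)^2\quad\text{and}\quad V\le V_{\max}\qquad\text{in each }D_j.
\end{equation}
Then Theorems~\ref{thm:main} and~\ref{thm:solver} hold for the discrete method, with $J_i$ and $J$ replaced by $\dim U_h(\omega_i^*)$ and $\dim U_h(\Omega)$. The constants depend in addition on $\|\beta\|_{L^\infty}$, the polynomial degree and the mesh regularity.
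\end{theorem}

\begin{proof}
We use $I_h(\eta v)$ in place of every product $\eta v$ with a cut-off function. Three points need attention.

\emph{Lemma~\ref{lem:static}.} The bound $\sum_n\mu_n^2\le\dim\cE$ is trivial, and \eqref{eq:weyl} is unchanged. It remains to prove \eqref{eq:mass}. Let $w=\Pi w$, and let $\eta$ equal one on $D_j^1$ and zero outside $D_j^2$, with $|\nabla\eta|\lesssim r_j^{-1}$. Then $\langle w,I_h(\eta^2w)\rangle=0$. Denote the element matrices of \eqref{eq:energy} by $(b^T_{\alpha\alpha'})$, and nodal values by subscripts. We obtain
\[
\|I_h(\eta w)\|^2=-\frac12\sum_T\sum_{\alpha,\alpha'}b^T_{\alpha\alpha'}(\eta_\alpha-\eta_{\alpha'})^2w_{\alpha'}\bar w_\alpha\lesssim r_j^{-2}\|w\|^2_{L^2(D_j^2\setminus D_j)},
\]
because only elements in the host contribute, and there $|b^T_{\alpha\alpha'}|\lesssim h^{d-2}$. This bounds $\nabla w$ in $D_j^1\setminus D_j$. The Scott--Zhang interpolant \cite{SZ} of $\cF_0w$ on $D_j$ is therefore a finite element function $\tilde w$, equal to $w$ on $\partial D_j$, with
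\[
r_j\|\nabla\tilde w\|_{L^2(D_j)}+\|\tilde w\|_{L^2(D_j)}\lesssim\|w\|_{L^2(D_j^2\setminus D_j)}.
\]
Among finite element functions with these boundary values, $w$ has the least energy in $D_j$. By \eqref{eq:soft}, this gives $K^2\int_{D_j}V^2|w|^2\lesssim K^2\|w\|^2_{L^2(D_j^2\setminus D_j)}$, and \eqref{eq:mass} follows.

\emph{The commutator.} Write $\cB_k=b^0-\zeta^2b^1-\ii\zeta b^2$, where $b^0,b^1,b^2$ are the three terms in \eqref{eq:energy}. Let $\eta$ be constant on each $D_j^2$, with $|\nabla\eta|\lesssim\delta^{-1}$, and let $\eta_T$ be one of its values on the element $T$. Inverse estimates and $Kh\le1$ give
\begin{equation}\label{eq:elementwise}
\big|b_T^\nu\big(I_h((\eta-\eta_T)u),v\big)\big|\lesssim\delta^{-1}\|u\|_{L^2(T)}|v|_T,\qquad\nu=0,1,2.
\end{equation}
The form on the left can thus be written as $\delta^{-1}(u,Y^\nu v)_{L^2(T)}$. Here $Y^\nu v$ is a polynomial on $T$, with $\|Y^\nu v\|_{L^2(T)}\lesssim|v|_T$, and it vanishes if $\eta$ is constant on $T$. Hence $\cB_k(I_h(\eta u),v)-\cB_k(u,I_h(\eta v))$ is a sum of three $k$-independent forms of the type \eqref{eq:fluxform}, with coefficients $1$, $-\zeta^2$ and $-\ii\zeta$.

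Let $\Gamma_l$ now be the union of the elements on which $\eta_l$ is not constant. If $h\le c\delta$, then these sets are disjoint, $\eta_{l+1}=1$ on $\Gamma_l$, and \eqref{eq:count} holds. Apply the proof of Lemma~\ref{lem:flux} to each of the three forms and take direct sums. The coefficients have modulus at most one, and we absorb them into $\sQ_l$. The operators $X_l$ remain independent of $k$, which is all that Lemma~\ref{lem:sumrule} requires. With $\eta=\chi_i$ and $\delta=H$, the same elementwise estimates give \eqref{eq:localres} and $\sum_i\|I_h(\chi_iv)\|^2\lesssim\|v\|^2$.

\emph{Unresolved layers.} If the chosen $m$ has $h>c\delta$, then $H/h\lesssim m$. For all but finitely many $k$, a discrete solution in the box $\omega_i$ is determined by its nodal values on $\partial\omega_i$. Hence $n_i(\rho,k)\lesssim(H/h)^{d-1}\lesssim m^{d-1}$, and \eqref{eq:main} holds in this case too.

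The remaining arguments are unchanged.
\end{proof}

\section{Lower bounds}\label{sec:examples}

Let $H/\varepsilon\in\mathbb N$, and tile $\mathbb R^d$ by the cells of the grid $\varepsilon\mathbb Z^d$. Each cell contains a concentric cube $D_j$ of side $\varepsilon/2$, so that $\theta=1/4$. Put $V=1$ everywhere, $A=I$ in the host, and
\begin{equation}\label{eq:graded}
A=\frac{\varepsilon^2E_j}{4d\pi^2}\,I\quad\text{in }D_j,\qquad E_j\in[K^2/4,K^2].
\end{equation}
Then $E_j$ is the lowest eigenvalue of the Dirichlet operator $\mathsf L_j=-\operatorname{div}(A\nabla\cdot)$ on $D_j$. We assume that the medium is $\varepsilon$-periodic in the last coordinate and $H$-periodic in the others. We restrict it to $\Omega$ and consider a subdomain with $\overline{\omega_i^*}\subset\Omega$, so that $J_i\sim(H/\varepsilon)^d$. In this section all constants depend only on $d$.

\begin{theorem}\label{thm:sharp}
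There are constants $c_0\le1\le C_0$ and $C_1$ such that the following holds if $KH\ge C_1$, $K\varepsilon\le c_0$ and $\rho\le c_0K\varepsilon$.
\begin{itemize}
\item[(i)] Let $d\in\{2,3\}$ and $E_j=K^2$ for all $j$. For $k\in I_K$ with $1-k^2/K^2\ge C_0(K\varepsilon)^2$,
\[
n_i(\rho,k)\gtrsim(KH)^{d-1}\big(1-k^2/K^2\big)^{-(d-1)/2}.
\]
\item[(ii)] Let $d=3$. For every sufficiently large integer $p$ there is a medium \eqref{eq:graded}, with $K\varepsilon\sim4^{-p}$, such that
\[
n_i(\rho,k)\gtrsim(KH)^2\,p\sim(KH)^2\log\Big(2+\frac{J_i}{(KH)^3}\Big)
\]
for all $k\in I_K$ outside a set of measure $C|I_K|/p$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (i) shows that the order $(KH)^{d-1}$ is needed. It also gives $n_i\gtrsim(H/\varepsilon)^{d-1}$ when $1-k^2/K^2\sim(K\varepsilon)^2$, so \eqref{eq:main} has no pointwise version. In part (ii), take $\rho=c_0K\varepsilon$ and $p\le KH$. The first term of \eqref{eq:main} is then $O((KH)^2)$. Thus the second term cannot be removed, even if a fixed fraction of the wavenumbers is excluded. These are lower bounds for every local space with the property \eqref{eq:approx}. They are not claimed for arbitrary preconditioners.
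\end{remark}

\subsection{Counting propagating waves}

We call a cube $\Sigma\subset(0,H)^{d-1}$ of side $s$ a \emph{well} if it is aligned with the $\varepsilon$-grid and
\begin{equation}\label{eq:well}
0<E_j-k^2\le c_0K^4s^2\qquad\text{for all }D_j\subset\Sigma\times\mathbb R.
\end{equation}

\begin{lemma}\label{lem:wells}
Let $c_0$ be small enough and $C_0$ large enough. Suppose that $K\varepsilon\le c_0$, that $k\in I_K$, and that
\begin{equation}\label{eq:gap}
\dist\big(k^2,\operatorname{spec}\mathsf L_j\big)\ge C_0K^4\varepsilon^2\qquad\text{for all }j.
\end{equation}
If there are $\nu$ disjoint wells, then $n_i(\rho,k)\ge\nu$ for all $\rho\le c_0K\varepsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: one slab of cells.} Let $\mathbb T=(\mathbb R/H\mathbb Z)^{d-1}$ and $G=\mathbb T\times(0,\varepsilon)$. Let $\mathcal W$ be the space of all $w\in H^1(G)$ with $\Delta w=0$ in each inclusion. For $w\in\mathcal W$, set $\hat w=w$ in the host and $\hat w=w+k^2(\mathsf L_j-k^2)^{-1}w$ in $D_j$. Then $\hat w$ solves the Helmholtz equation in the inclusions. The Helmholtz form of $\hat w$ and $\hat v$ over $G$ is the Hermitian form
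\begin{equation}\label{eq:schur}
b(w,v)=\int_G\big(A\nabla w\cdot\nabla\bar v-k^2w\bar v\big)-k^4\sum_j\big((\mathsf L_j-k^2)^{-1}w,v\big)_{L^2(D_j)}.
\end{equation}
By Dirichlet's principle and the cellwise form of \eqref{eq:ext}, $\int_GA\nabla w\cdot\nabla\bar w\sim\|\nabla w\|^2_{L^2(G)}$. By \eqref{eq:gap}, the other terms of $b(w,w)$ have total modulus at most $(c_0^2+C_0^{-1})\varepsilon^{-2}\|w\|_{L^2(G)}^2$. So $b$ is bounded in the norm
\[
\|w\|_\varepsilon^2:=\|\nabla w\|^2_{L^2(G)}+\varepsilon^{-2}\|w\|^2_{L^2(G)}.
\]
By Friedrichs' inequality, $b(w,w)\sim\|w\|_\varepsilon^2$ if $w$ vanishes on one of the two faces of $G$.

For $g\in H^{1/2}(\mathbb T)$, let $w^-_g\in\mathcal W$ minimize $b(w,w)$ among the functions with trace $g$ on the bottom face and zero on the top face. Let $w^+_g$ be its mirror image in the middle plane of $G$. The medium is symmetric under this reflection, so $\hat w^\pm_g$ both solve the Helmholtz equation in $G$. The form
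\[
[g,g']:=b(w^-_g,w^-_{g'})=b(w^+_g,w^+_{g'})
\]
is an equivalent inner product on $H^{1/2}(\mathbb T)$. By the same symmetry, $[\mathsf Tg,g']:=-b(w^-_g,w^+_{g'})$ defines a bounded self-adjoint operator $\mathsf T$.

\emph{Step 2: spectrum of $\mathsf T$ above one.} Suppose that $w\in\mathcal W$ has the same trace $g$ on both faces. Then $w-w^-_g-w^+_g$ vanishes on both faces and is $b$-orthogonal to $w_g^\pm$. Hence
\begin{equation}\label{eq:periodic}
b(w,w)\ge2[g,g]-2[\mathsf Tg,g].
\end{equation}
For a well $\Sigma$ of side $s$, let $g_\Sigma:=s^{-1}\dist(\cdot,\partial\Sigma)$ in $\Sigma$ and $g_\Sigma:=0$ elsewhere. Regard $g_\Sigma$ as a function on $G$ and put $w_\Sigma:=g_\Sigma\circ\Phi$. This function is supported above $\Sigma$, is constant on each inclusion, and has trace $g_\Sigma$ on both faces. It is at least $1/4$ on $\gtrsim(s/\varepsilon)^{d-1}$ inclusions. Above $\Sigma$ the operators $\mathsf L_j-k^2$ are positive. Keeping only the lowest eigenfunction, we get
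\[
\big((\mathsf L_j-k^2)^{-1}1,1\big)_{L^2(D_j)}\gtrsim\frac{\varepsilon^d}{E_j-k^2}.
\]
By \eqref{eq:schur} and \eqref{eq:well}, $b(w_\Sigma,w_\Sigma)\le\varepsilon s^{d-3}(C-c/c_0)$, which is negative for small $c_0$. Functions that belong to different wells are $b$-orthogonal. By \eqref{eq:periodic}, the spectral subspace $\mathcal G$ of $\mathsf T$ for the interval $(1,\infty)$ therefore has dimension at least $\nu$.

\emph{Step 3: waves that do not decay.} On $\mathcal G$, the operator $\mathsf U:=\exp(\ii\arccos\mathsf T^{-1})$ is unitary. For $g\in\mathcal G$ and $l\in\mathbb Z$, let $g_l:=\mathsf U^lg$. Then
\begin{equation}\label{eq:recurrence}
2g_l=\mathsf T(g_{l-1}+g_{l+1}),\qquad[g_l,g_l]=[g,g].
\end{equation}
On the slab $\mathbb T\times(l\varepsilon,(l+1)\varepsilon)$, define $u$ as the translate of $\hat w^-_{g_l}+\hat w^+_{g_{l+1}}$. The traces of $u$ match. The first identity in \eqref{eq:recurrence} says that the weak normal fluxes match as well. So $u$ lifts to a solution of the Helmholtz equation in $\mathbb R^d$, and $u|_{\omega_i^*}\in U_{\cB}(\omega_i^*)$. Summing over the slabs gives $|u|^2_{\omega_i^*}\lesssim(H/\varepsilon)[g,g]$.

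The strip $G_l:=\mathbb T\times(l\varepsilon,l\varepsilon+\varepsilon/8)$ meets no cube $D_j^2$. Multiply $u$ by the function that decreases linearly from one to zero across $G_l$ and vanishes above it. The product is a competitor in the definition of $w^-_{g_l}$, so
\[
[g,g]=[g_l,g_l]\lesssim\|\nabla u\|^2_{L^2(G_l)}+\varepsilon^{-2}\|u\|^2_{L^2(G_l)}.
\]
Summing over the strips in $\omega_i$ gives $|u|^2_{\omega_i}\gtrsim(K\varepsilon)^2(H/\varepsilon)[g,g]$. Thus $|u|_{\omega_i}\gtrsim K\varepsilon|u|_{\omega_i^*}$ on a space of dimension at least $\nu$. The min--max principle completes the proof.
\end{proof}

\subsection{A periodic medium and a graded medium}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $c_0$ and $C_0$ from Lemma~\ref{lem:wells}, and let $C_1:=2c_0^{-1/2}$.

(i) Condition \eqref{eq:gap} holds by assumption. The number $s_0:=c_0^{-1/2}K^{-2}(K^2-k^2)^{1/2}$ lies in $[\varepsilon,H/2]$. Let $s\in[s_0,2s_0]$ be a multiple of $\varepsilon$. Every grid cube of side $s$ is a well, so there are $\lfloor H/s\rfloor^{d-1}$ disjoint wells. Lemma~\ref{lem:wells} gives the claim.

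(ii) Divide $(0,H)^2$ into $m_0^2$ squares of side $a=H/m_0$, where $m_0:=\lfloor KH/C_1\rfloor$. Then $C_1\le Ka\le2C_1$. Put $\varepsilon:=4^{-p}a$. Split each of these squares into four quarters, numbered $0,1,2,3$, and repeat until there are $p$ generations. A square of generation $l$ has side $2^{-l}a$ and an address $(t_1,\dots,t_l)$. To all inclusions above a square with address $(t_1,\dots,t_p)$ we assign
\[
E_j:=\frac{K^2}4\Big(1+3\sum_{l=1}^pt_l4^{-l}\Big).
\]

Write $k^2=\frac{K^2}4(1+3t)$ with $t\in[0,1]$. Normalized Lebesgue measure in $k$ is comparable to Lebesgue measure in $t$. We may assume that $t$ is irrational, and we now let $t_1,t_2,\dots$ be its digits in base four. For each $l\le p$ with $t_l\le2$, consider a square $\Sigma_l$ with address $(t_1,\dots,t_{l-1},t_l+1)$. Its side is $s=2^{-l}a$. The inclusions above it satisfy
\[
0<E_j-k^2\le\tfrac32K^24^{-l}=\tfrac32(Ka)^{-2}K^4s^2\le c_0K^4s^2,
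\]
so $\Sigma_l$ is a well. It lies in the square $(t_1,\dots,t_{l-1})$ and outside the square $(t_1,\dots,t_l)$. Hence these wells are disjoint for different $l$, and each occurs $m_0^2$ times.

The digits of $t$ are independent and uniformly distributed. By Chebyshev's inequality, at least $p/2$ of the first $p$ digits are at most $2$, except on a set of measure at most $3/p$. Moreover, the operators $\mathsf L_j$ have in total $O(4^p)$ distinct eigenvalues below $2K^2$. So, for large $p$, condition \eqref{eq:gap} fails only on a set of $t$ of measure $\lesssim4^p(K\varepsilon)^2\lesssim4^{-p}$. For the remaining $t$, Lemma~\ref{lem:wells} gives $n_i(\rho,k)\ge m_0^2p/2$. Finally, $J_i/(KH)^3\sim(K\varepsilon)^{-3}\sim64^p$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For separated inclusions of bounded mean density, the coarse space of a two-level Schwarz method does not have to resolve the waves inside the inclusions. At most wavenumbers its size is governed by the wavelength in the host, up to logarithms, whatever the contrast. In three dimensions the local dimension carries an extra factor, the logarithm of the number of inclusions per cubic wavelength. This factor arises because all scales contribute equally to \eqref{eq:critical}, and the graded medium shows that a fixed fraction of these scales can carry waves at the same frequency.

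Two questions remain open. The first is whether the Galerkin coarse correction of \cite{MASZ} is also stable in these media at most wavenumbers. The second concerns elastic and electromagnetic resonators. The sum rule uses only passivity, but Lemma~\ref{lem:static} uses the scalar maximum principle, and systems would need a substitute for it.

\end{document}
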